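# Backward Stable and Near-Optimal Reduction of Bilinear Systems with Few Inexact Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bilinear Iterative Rational Krylov Algorithm (BIRKA) spends most of its time on large linear systems, which iterative methods solve only inexactly. Earlier work describes what one inexact step computes, but not how much solver work a good reduced model requires. We determine this, up to logarithmic factors, for normalized dissipative systems whose bilinear terms are a fixed factor weaker than the dissipation.

Let $\kappa$ be the stiffness ratio and $e_r$ the least $H_2$ error at order $r$. A randomized algorithm builds a stable surrogate, of order independent of the original dimension, from $\mathcal O(r\kappa\,\varepsilon^{-2}\log^4(2r/\delta))$ matrix–vector products. For a symmetric state matrix, $\sqrt\kappa$ replaces $\kappa$. With probability at least $0.9$, an optimal order $r$ model of the surrogate has error at most $(1+\varepsilon)e_r+\delta$. On the same event, every BIRKA step on the surrogate from a stable iterate is an exact step for a system within $\varepsilon e_r+\delta$ of the original.

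Conversely, for polynomially small $\delta$, every constant-factor method needs $\Omega(r\kappa)$, respectively $\Omega(r\sqrt\kappa)$, products in the worst case. Deterministic methods can need a number proportional to the full dimension. We assume exact arithmetic and do not count the optimization performed on the surrogate.

## 1. Introduction

A bilinear dynamical system of order $n$, with $m$ inputs and $p$ outputs, has the form

$$\zeta:\qquad \dot x=Ax+\sum_{i=1}^m N_ix\,u_i+Bu,\qquad y=Cx, \tag{1}$$

with real matrices and $B=[b_1,\dots,b_m]$. Its input–output behaviour is determined by the Volterra kernels

$$h_j(i_1,t_1,\dots,i_j,t_j)=Ce^{At_j}N_{i_j}\cdots e^{At_2}N_{i_2}e^{At_1}b_{i_1},\qquad j\ge1. \tag{2}$$

We call $\zeta$ *stable* if $A\otimes I+I\otimes A+\sum_iN_i\otimes N_i$ is Hurwitz. Then $A$ is Hurwitz, and the $H_2$ norm $\|\zeta\|=(\sum_j\|h_j\|_{L^2}^2)^{1/2}$ is finite [5, 6]. Let $\mathcal M_r$ be the set of stable systems of order at most $r$. Model reduction seeks a member of $\mathcal M_r$ whose error is close to

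$$e_r=e_r(\zeta)=\inf_{g\in\mathcal M_r}\|\zeta-g\|.$$

BIRKA [3, 4] is the standard method for this problem, and its fixed points satisfy the first order optimality conditions. For large $n$, its linear systems are solved iteratively. Beattie, Gugercin and Wyatt [7] analyzed such inexact solves for linear dynamical systems. Choudhary and Ahuja [1] treated BIRKA, and later its truncated variant [2]. They showed that, under a Petrov–Galerkin condition on the residuals, an inexact step is an exact step for a perturbed $A$. For linear dynamical systems, recycling [8] and intermediate surrogate models [9] have been used to save solver work.

These results neither compare the final error with $e_r$ nor bound the total work. We do both. We count products of $A$, $N_i$ and their transposes with vectors, since this is how an unpreconditioned iterative solver accesses the system.

Fix $\rho\in(0,1)$. For $\kappa\ge1$, let $\mathcal C(\kappa)$ consist of the systems with

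$$A+A^T\preceq-I,\quad \|A\|\le\kappa,\quad \sum_iN_i^TN_i\preceq\rho I,\quad \sum_iN_iN_i^T\preceq\rho I,\quad \|B\|_F,\|C\|_F\le1. \tag{3}$$

These systems are stable. Let $\mathcal S(\kappa)$ be the subclass with $A=A^T$. For the target error $2e_r+\delta$, we prove the following bounds on the number of products.

| Class | Sufficient (Theorem 2) | Necessary (Theorem 3) |
|---|---|---|
| $\mathcal C(\kappa)$ | $\mathcal O(r\kappa\log^4(2r/\delta))$ | $\Omega(r\kappa)$ |
| $\mathcal S(\kappa)$ | $\mathcal O(r\sqrt\kappa\log^4(2r/\delta))$ | $\Omega(r\sqrt\kappa)$ |

Both columns concern randomized methods with constant success probability. The lower bounds assume that $r$ and $\kappa$ exceed constants and that $\delta$ is polynomially small in $r\kappa$. They hold already for $m=p=1$.

Thus, up to logarithms, the large-scale work needed for a *globally* near-optimal model is that of solving $r$ linear systems with the matrix $A$. No decay of the singular values of the Gramians is assumed. The error bound behind this (Theorem 1) holds for every stable system and every solver that meets a tolerance. It also gives backward stability without a Petrov–Galerkin condition (Corollary 1). Theorem 4 shows that randomization is necessary.

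Our algorithm is a continuous-time form of randomized tensor train rounding [10, 11]. For finite tensors, relative error guarantees appear in [12], and embedding bounds for Gaussian tensor train sketches appear in [13]. Preserving an objective up to an additive constant is an idea from projection-cost preserving sketches [14]. What we add is an estimate that is uniform over $\mathcal M_r$ and tolerates inexact solves.

Lower bounds on matrix–vector products are known for one linear system [16, 17] and for dominant eigenspaces [18]. Like [17], we use a hidden Haar matrix. In our setting the hard system must also admit a good model of low order.

Section 2 gives the algorithm, and Section 3 proves its accuracy and backward stability. Section 4 analyzes its cost. Section 5 constructs the models behind the lower bounds, and Section 6 concludes. We use the following conventions.

a. A system is identified with its kernel sequence, an element of a Hilbert space $\mathcal H$ with inner product $\langle\cdot,\cdot\rangle$. The part with $j>M$ is $\zeta_{>M}$. We use the standard fact that a block triangular system with stable diagonal blocks is stable.

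b. For matrices and operators, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The orthogonal projector onto $\mathcal X$ is $\Pi_{\mathcal X}$.

c. A square integrable matrix function $Y(\omega)$ is also regarded as a wide matrix, namely the operator $x\mapsto\int Y(\omega)x(\omega)\,d\omega$. Its adjoint is $Y^*$, so $YZ^*=\int Y(\omega)Z(\omega)^T\,d\omega$. Its pointwise transpose is $Y^T$. On finite sets, integrals are sums.

d. $Y\circ Z$ is the function $(\omega,\omega')\mapsto Y(\omega)Z(\omega')$, where a factor may be constant. As a wide matrix it equals $Y(I\otimes Z)$.

e. The symbols $\lesssim$ and $\asymp$ hide positive constants. These are absolute in Section 3, and may depend on $\rho$ in results about the classes (3).

## 2. A Projection Framework with Inexact Solves

Given an iterate $\check\zeta=(\check A,\check N_i,\check B,\check C)$ of order $r$, BIRKA solves

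$$\begin{aligned}AV+V\check A^T+\textstyle\sum_iN_iV\check N_i^T+B\check B^T&=0,\\ A^TW+W\check A+\textstyle\sum_iN_i^TW\check N_i+C^T\check C&=0.\end{aligned} \tag{4}$$

The solutions are unique when $\zeta$ and $\check\zeta$ are stable. If $E=W^TV$ is invertible, the next iterate is, up to a change of coordinates,

$$(E^{-1}W^TAV,\ E^{-1}W^TN_iV,\ E^{-1}W^TB,\ CV).$$

We will do all large solves before this iteration starts. An *inexact solve* with tolerance $\tau$ takes $x\in\mathbb R^n$ and returns a function $y(t)=\Phi e^{Ht}z$, with $H$ Hurwitz, such that

$$\|y-e^{At}x\|_{L^2(0,\infty)}\le\tau\|x\|. \tag{5}$$

Solves with $A^T$ are defined in the same way. The Fourier transform of $y$ approximately solves the shifted systems $(\mathrm i\omega I-A)\hat y=x$. Under (3), these have $\|(\mathrm i\omega I-A)^{-1}\|\le2$, so a residual of norm $\tau\|x\|/2$ in $L^2(d\omega/2\pi)$ guarantees (5). The solver's errors are otherwise arbitrary, and may depend on everything computed earlier.

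Fix a number $M$ of kernels and put $\ell=2M$. We split (2) into the layers

$$T_1(i)=b_i,\qquad T_{2j}(t)=e^{At},\qquad T_{2j+1}(i)=N_i\qquad(j\ge1).$$

Put $R_s=T_s\circ\cdots\circ T_1$, so that $h_j=CR_{2j}$. Let $C_s=C$ for even $s$ and $C_s=0$ for odd $s$. Let $\Lambda\ge1$ be such that

$$\|T_s\circ\cdots\circ T_a\circ x\|_F\le\Lambda\|x\|,\qquad \|T_a^T\circ\cdots\circ T_s^T\circ x\|_F\le\Lambda\|x\| \tag{6}$$

for $1\le a\le s\le\ell$ and all vectors $x$. Every stable system has a finite $\Lambda$.

In the algorithm below, "$\approx$" means an exact product at an odd layer, and one inexact solve per column at an even layer.

**Algorithm 1 (Surrogate construction)**

1. Given $\zeta$, a depth $M$, a width $k$ and a tolerance $\tau$.
2. For $s=\ell,\dots,1$:
   - a. Compute $Z_s\approx T_{s+1}^T\circ W_{s+1}$, with $Z_\ell=0$.
   - b. Draw $W_s\in\mathbb R^{n\times k}$ with independent centred Gaussian columns of covariance $(C_s^TC_s+Z_sZ_s^*)/k$.
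3. Set $V_0=1$. For $s=1,\dots,\ell$:
   - a. Compute $Y_s\approx T_s\circ V_{s-1}$.
   - b. Let the rows of $U_s$ be an orthonormal basis of the row space of $W_s^TY_s$.
   - c. Set $V_s=Y_sU_s^*$.
4. Return the system $\widetilde\zeta$ with kernels
$$\widetilde h_j=CV_{2j}\,(U_{2j}\circ\cdots\circ U_1)\quad(j\le M),\qquad \widetilde h_j=0\quad(j>M). \tag{7}$$

The algorithm uses at most $2kM$ inexact solves. Its integrals reduce to Lyapunov equations with the matrices $H$ returned by the solver.

To realize (7), write $Y_{2j}(t)=\Phi_je^{H_jt}X_j$ with $H_j$ Hurwitz. Then $U_{2j}(t)=J_je^{H_jt}X_j$ for some matrix $J_j$. Take

$$\widetilde A=\operatorname{diag}(H_1,\dots,H_M),\qquad \widetilde C=[CV_2J_1,\dots,CV_{2M}J_M].$$

Let the first block of $\widetilde b_i$ be $X_1U_1(i)$, and let block $(j+1,j)$ of $\widetilde N_i$ be $X_{j+1}U_{2j+1}(i)J_j$. All other blocks are zero. This system has the kernels (7). It is block triangular with stable linear diagonal blocks, so it is always stable.

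## 3. Backward Stability

Throughout this section, $\zeta$ is stable, $\|C\|_F\le1$, $0<\varepsilon\le1$ and $\ell\Lambda\tau\le1/2$. We first express the error through $\ell$ spectral norms. We then bound these norms, treating the randomness and the solver errors separately.

### 3.1. Splitting the Error

For $u\in\mathcal H$, arrange the values of the kernels $u_j$ with $s\le2j\le\ell$ into an operator $\Gamma_s(u)$. The first $s$ variables index its columns. The kernel number, the output and the remaining variables index its rows. The map $\Gamma_s$ is linear, and $\|\Gamma_s(u)\|_F\le\|u\|$.

For our system, $\Gamma_s(\zeta)=O_sR_s$, where

$$O_sx=\big(C_a\circ T_a\circ\cdots\circ T_{s+1}\circ x\big)_{a=s}^{\ell},\qquad x\in\mathbb R^n.$$

The same factorization shows that $\operatorname{rank}\Gamma_s(u)\le q$ for $u\in\mathcal M_q$. By the Eckart–Young theorem, the singular values of $\Gamma_s(\zeta)$ therefore satisfy

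$$\sum_{i>r}\sigma_i^2\le e_r^2. \tag{8}$$

Put $\mathcal U_0=1$, $\mathcal V_s=I\otimes\mathcal U_{s-1}$ and $\mathcal U_s=U_s\mathcal V_s=U_s\circ\cdots\circ U_1$. Then $\mathcal U_s\mathcal U_s^*=I$ and $\mathcal V_s\mathcal V_s^*=I$. Define the orthogonal projectors

$$P_s=\mathcal U_s^*\mathcal U_s,\qquad D_s=\mathcal V_s^*(I-U_s^*U_s)\mathcal V_s=I\otimes P_{s-1}-P_s.$$

Telescoping gives $I-P_{2j}=\sum_{s\le2j}I\otimes D_s$, a sum of mutually orthogonal projectors.

Let $\mathcal P$ be the orthogonal projector on $\mathcal H$ that maps $u_j$ to $u_jP_{2j}$ for $j\le M$, and to zero for $j>M$. With $\mathcal P^\perp=I-\mathcal P$, we obtain

$$\langle\mathcal P^\perp v,u\rangle=\sum_{s=1}^{\ell}\langle\Gamma_s(v)D_s,\Gamma_s(u)D_s\rangle_F+\langle v_{>M},u_{>M}\rangle. \tag{9}$$

For $u\in\mathcal M_{2r}$, the nuclear norm of $\Gamma_s(u)D_s$ is at most $\sqrt{2r}$ times its Frobenius norm. Use (9) with $v=\zeta$, then the Cauchy–Schwarz inequality, and then (9) with $v=u$. This gives

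$$|\langle\mathcal P^\perp\zeta,u\rangle|\le\eta_1\|\mathcal P^\perp u\|,\qquad \eta_1=\Big(2r\sum_{s=1}^{\ell}\|\Gamma_s(\zeta)D_s\|^2\Big)^{1/2}+\|\zeta_{>M}\|. \tag{10}$$

### 3.2. The Sketch with Exact Solves

After fixing orthonormal bases, line 2b can be written as $W_s=[C_s^T,Z_s]G_s$. Here the $G_s$ are independent matrices with $k$ columns, at most countably many rows, and independent $N(0,1/k)$ entries. Exact solves with the same $G_s$ would give

$$\overline W_\ell=W_\ell,\qquad \overline W_s=[C_s^T,\ T_{s+1}^T\circ\overline W_{s+1}]\,G_s.$$

By induction, $\mathbb E\,\overline W_s\overline W_s^T=O_s^*O_s$.

The next proof combines an embedding estimate of the kind found in [13] with the splitting into blocks used in [15].

**Lemma 1.** *Let $d\ge2r$ be an integer and $k\ge1600\,\ell d$. For each $s$ there is a random variable $\beta_s\ge0$ with $\mathbb E\beta_s^2\lesssim e_r^2/d$ such that, with probability at least $1-e^{-d}$,*

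$$\|\Gamma_s(\zeta)y\|\le\sqrt2\,\|\overline W_s^TR_sy\|+\beta_s\|y\|\qquad\text{for all }y.$$

*Proof.* Almost surely $\overline W_s^T$ vanishes on $\ker O_s$. Hence $\overline W_s^T=SO_s$ for a random linear map $S$ on the range of $O_s$.

Fix $x$ with $\|O_sx\|=1$, and put $x_a=T_a\circ\cdots\circ T_{s+1}\circ x$. Define $\xi_{\ell+1}=\sum_{b=s}^{\ell}\|C_bx_b\|_F^2=1$ and

$$\xi_a=\sum_{s\le b<a}\|C_bx_b\|_F^2+\|\overline W_a^Tx_a\|_F^2,\qquad s\le a\le\ell.$$

Then $\xi_s=\|SO_sx\|^2$.

Condition on $G_{a+1},\dots,G_\ell$. The last term of $\xi_a$ equals $\|G_a^TK\|_F^2$ for a fixed operator $K$ with

$$\|K\|_F^2=\|C_ax_a\|_F^2+\|\overline W_{a+1}^Tx_{a+1}\|_F^2,$$

where the second summand is absent for $a=\ell$. The singular value decomposition of $K$ shows that $\xi_a/\xi_{a+1}$ is a convex combination of $1$ and copies of $\chi=\chi_k^2/k$.

For integers $1\le q\le k/4$, both

$$\mathbb E\chi^q=\prod_{i=0}^{q-1}(1+2i/k)\qquad\text{and}\qquad \mathbb E\chi^{-q}=\prod_{i=1}^{q}(1-2i/k)^{-1}$$

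are at most $e^{4q^2/k}$. Take $q=40d$. Convexity of $t^{\pm q}$ and successive conditioning give

$$\mathbb E\,\xi_s^{\pm q}\le e^{4\ell q^2/k}\le e^{q/10}.$$

Markov's inequality then gives

$$\Pr\{|\xi_s-1|>1/4\}\le2e^{q/10}(4/5)^q\le9^{-d}e^{-d}.$$

Let $\mathcal X$ be a fixed subspace of the range of $O_s$ with $\dim\mathcal X\le d$. Its unit sphere has a $1/4$-net of at most $9^d$ points. The norm of a quadratic form on $\mathcal X$ is at most twice its largest absolute value on that net. Therefore

$$\Pr\{\|Sv\|^2\ge\tfrac12\|v\|^2\text{ for all }v\in\mathcal X\}\ge1-e^{-d},\qquad \mathbb E\|S|_{\mathcal X}\|^2\le2(9^de^{q/10})^{1/q}\le3. \tag{11}$$

Split the singular value decomposition of $\Gamma_s(\zeta)$ into consecutive blocks $\Gamma^{(0)},\Gamma^{(1)},\dots$ of $d$ terms. Put $\Gamma'=\sum_{i\ge1}\Gamma^{(i)}$. The blocks have orthogonal row spaces, so (11) and (8) give

$$\mathbb E\|S\Gamma'\|^2\le\sum_{i\ge1}\mathbb E\|S\Gamma^{(i)}\|^2\le3\sum_{i\ge1}\sigma_{id+1}^2\le\frac{3e_r^2}{d-r}.$$

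The last step bounds each $\sigma_{id+1}^2$ by the mean of the preceding $d-r$ squares.

On the event in (11) for the range of $\Gamma^{(0)}$, every $y$ satisfies

$$\begin{aligned}\|\Gamma_s(\zeta)y\|&\le\sqrt2\|S\Gamma^{(0)}y\|+\sigma_{d+1}\|y\|\\&\le\sqrt2\|S\Gamma_s(\zeta)y\|+(\sqrt2\|S\Gamma'\|+\sigma_{d+1})\|y\|.\end{aligned}$$

Since $S\Gamma_s(\zeta)=\overline W_s^TR_s$, we may take $\beta_s=\sqrt2\|S\Gamma'\|+\sigma_{d+1}$. ∎

### 3.3. The Effect of the Inexact Solves

Put $\varphi=2\ell\Lambda^2\tau$, so that $\varphi\le\Lambda$.

*First*, consider line 3. The local error $E_s=Y_s-T_s\circ V_{s-1}$ satisfies $\|E_s\|_F\le\tau\|V_{s-1}\|_F$. For the accumulated error $F_s=Y_s-R_s\mathcal V_s^*$, we have $F_1=0$ and

$$V_s=R_s\mathcal U_s^*+F_sU_s^*,\qquad F_s=(T_s\circ F_{s-1})(I\otimes U_{s-1}^*)+E_s.$$

Unrolling expresses $F_s$ as a sum of the terms $T_s\circ\cdots\circ T_{a+1}\circ E_a$, each multiplied on the right by a contraction. By (6),

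$$\|F_s\|_F\le\Lambda\tau\sum_{a<s}\|V_a\|_F,\qquad \|V_s\|_F\le\Lambda+\|F_s\|_F.$$

Induction gives $\|V_s\|_F\le2\Lambda$ and $\|F_s\|_F\le\varphi$.

By (7), $\widetilde h_j-h_jP_{2j}=CF_{2j}U_{2j}^*\mathcal U_{2j}$. By line 3b, $W_s^TY_s(I-U_s^*U_s)=0$, and so $W_s^TR_sD_s=-W_s^TF_s(I-U_s^*U_s)\mathcal V_s$. Consequently,

$$\|\widetilde\zeta-\mathcal P\zeta\|\le\sqrt M\varphi,\qquad \|W_s^TR_sD_s\|\le\varphi\|W_s\|. \tag{12}$$

No inverse of a computed basis occurs in these bounds, so ill-conditioning of $W_s^TY_s$ does not amplify the solver errors.

*Second*, consider line 2. The error $E_s'=Z_s-T_{s+1}^T\circ W_{s+1}$ has norm at most $\tau\|W_{s+1}\|_F$, and it is independent of $G_1,\dots,G_s$. We have

$$W_s-\overline W_s=[\,0,\ T_{s+1}^T\circ(W_{s+1}-\overline W_{s+1})+E_s'\,]\,G_s.$$

Unrolling gives one term for each $E_a'$ with $s\le a<\ell$. Since $\mathbb E(KG_b)(KG_b)^T=KK^*$ for fixed $K$, that term has mean square norm

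$$\mathbb E\|T_{s+1}^T\circ\cdots\circ T_a^T\circ E_a'\|_F^2\le\Lambda^2\tau^2\,\mathbb E\|W_{a+1}\|_F^2.$$

Also, $\mathbb E\|\overline W_s\|_F^2=\|O_s\|_F^2\le M\Lambda^2$. Minkowski's inequality and downward induction now give

$$(\mathbb E\|W_s\|_F^2)^{1/2}\le2\sqrt M\Lambda,\qquad (\mathbb E\|W_s-\overline W_s\|_F^2)^{1/2}\le\sqrt M\varphi.$$

Together with (12) and $\|R_s\|\le\Lambda$, this yields

$$(\mathbb E\|\overline W_s^TR_sD_s\|^2)^{1/2}\le3\sqrt M\Lambda\varphi. \tag{13}$$

We now combine the estimates. Take $d=\lceil c_0r\ell/\varepsilon^2\rceil$, with $c_0$ a large absolute constant, and let $k\ge1600\,\ell d$. All $\ell$ events of Lemma 1 hold with probability at least $1-\ell e^{-d}\ge0.95$. The lemma covers every $y$, so it applies on the random range of $D_s$ and gives

$$\|\Gamma_s(\zeta)D_s\|\le\sqrt2\|\overline W_s^TR_sD_s\|+\beta_s.$$

Apply Markov's inequality to the sum of the squared right sides, using (13). With probability at least $0.9$,

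$$\eta_1\lesssim\sqrt{r\ell/d}\;e_r+\sqrt{r\ell M}\,\Lambda\varphi+\|\zeta_{>M}\|.$$

For $c_0$ large enough and an absolute constant $c_2$, it follows that

$$2\eta_1+\sqrt M\varphi\ \le\ \eta:=\varepsilon e_r+c_2\big(\sqrt r\,M^2\Lambda^3\tau+\|\zeta_{>M}\|\big). \tag{14}$$

This leads to the main estimate.

**Theorem 1.** *There are absolute constants $c_1,c_2$ with the following property. Let $\zeta$ be stable with $\|C\|_F\le1$. Let $r,M\ge1$, $0<\varepsilon\le1$, $k\ge c_1rM^2/\varepsilon^2$ and $\tau\le1/(4M\Lambda)$, and define $\eta$ by (14). With probability at least $0.9$, the stable system $\widetilde\zeta$ from Algorithm 1 satisfies both of the following.*

*(a) There is a number $\nu\ge0$ such that, for all $g\in\mathcal M_r$,*

$$\Big|\,\|\zeta-g\|-\big(\|\widetilde\zeta-g\|^2+\nu^2\big)^{1/2}\Big|\le\eta.$$

*(b) For all $u\in\mathcal M_{2r}$, we have $|\langle\zeta-\widetilde\zeta,u\rangle|\le\eta\|u\|$.*

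*Proof.* Work on the event (14). Part (b) follows from (10) and (12).

For (a), put $\nu=\|\mathcal P^\perp\zeta\|$ and $\Psi=(\|\mathcal P\zeta-g\|^2+\nu^2)^{1/2}$. Then

$$\|\zeta-g\|^2=\Psi^2-2\langle\mathcal P^\perp\zeta,g\rangle,\qquad \|\mathcal P^\perp g\|\le\|\mathcal P\zeta-g\|\le\Psi.$$

By (10), $\big|\|\zeta-g\|^2-\Psi^2\big|\le2\eta_1\Psi$, and hence $\big|\|\zeta-g\|-\Psi\big|\le2\eta_1$. By (12), replacing $\mathcal P\zeta$ with $\widetilde\zeta$ changes $\Psi$ by at most $\sqrt M\varphi$. ∎

### 3.4. Satisfying the Two Conditions of Backward Stability

Following [1], we require that the computed iterate be the exact iterate for some system, and that this system be close to $\zeta$ in $H_2$. We use the tangent space description of a step, which was developed for linear systems in [19].

Let $\check\zeta$ be a stable iterate of order $r$. Its derivative in a direction $(\dot A,\dot N_i,\dot B,\dot C)$ of the coefficients is the stable system

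$$u=\left(\begin{bmatrix}\check A&\dot A\\0&\check A\end{bmatrix},\ \begin{bmatrix}\check N_i&\dot N_i\\0&\check N_i\end{bmatrix},\ \begin{bmatrix}\dot B\\\check B\end{bmatrix},\ [\check C,\ \dot C]\right).$$

These derivatives form a finite-dimensional linear space $\mathcal T\subset\mathcal M_{2r}$. Differentiating $\langle\zeta,\check\zeta\rangle=\operatorname{tr}(CV\check C^T)$ and using both equations in (4) gives

$$\langle\zeta,u\rangle=\langle W^TV,\dot A\rangle_F+\sum_i\langle W^TN_iV,\dot N_i\rangle_F+\langle W^TB,\dot B\rangle_F+\langle CV,\dot C\rangle_F.$$

Thus $\Pi_{\mathcal T}\zeta$ determines $W^TV$, $W^TN_iV$, $W^TB$ and $CV$. Multiplying the first equation in (4) by $W^T$ shows that it determines $W^TAV$ as well. Two stable systems with the same projection onto $\mathcal T$ therefore give the same BIRKA step.

Now put $\zeta'=\zeta+\Pi_{\mathcal T}(\widetilde\zeta-\zeta)$. It has the same projection as $\widetilde\zeta$, which is the first condition. Theorem 1(b) gives $\|\zeta'-\zeta\|\le\eta$, which is the second. We have proved the following.

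**Corollary 1.** *On the event of Theorem 1, for every stable iterate $\check\zeta$ of order $r$ there is $\zeta'\in\mathcal M_{n+2r}$ with $\|\zeta'-\zeta\|\le\eta$ such that the exact BIRKA steps from $\check\zeta$ for $\widetilde\zeta$ and for $\zeta'$ either coincide or both break down. In particular, every stable fixed point for $\widetilde\zeta$ is an exact fixed point for a system within $\eta$ of $\zeta$.*

The system $\zeta'$ depends on the iterate, but the bound does not. Unlike in [1], the perturbation is not confined to $A$.

## 4. Analysis

### 4.1. Accuracy of the Reduced System

Suppose that some method applied to the surrogate returns $g\in\mathcal M_r$ with $\|\widetilde\zeta-g\|\le\gamma e_r(\widetilde\zeta)+\delta'$, where $\gamma\ge1$. Taking infima in Theorem 1(a) gives

$$(e_r(\widetilde\zeta)^2+\nu^2)^{1/2}\le e_r(\zeta)+\eta.$$

A second use of Theorem 1(a) then gives

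$$\|\zeta-g\|\le\gamma e_r(\zeta)+(\gamma+1)\eta+\delta'. \tag{15}$$

So an approximation guarantee on the surrogate transfers to the original system. No condition number of the optimization problem enters.

### 4.2. Number of Matrix–Vector Products

The following estimate is standard [20, 21]. We include the proof for the norm in (5).

**Lemma 2.** *Let $A+A^T\preceq-I$, $\|A\|\le\kappa$, $\kappa\ge1$ and $\tau\le1/2$. An inexact solve can be done with $D\lesssim\kappa\log(1/\tau)$ products and a matrix $H$ of size at most $D$. If $A=A^T$, then $D\lesssim\sqrt\kappa\log(1/\tau)$ suffices.*

*Proof.* Let $\Phi$ be an orthonormal basis of $\operatorname{span}\{x,Ax,\dots,A^{D-1}x\}$. Put $H=\Phi^TA\Phi$ and $y(t)=\Phi e^{Ht}\Phi^Tx$. The matrix $H$ inherits the hypotheses on $A$. Also, $f(A)x=\Phi f(H)\Phi^Tx$ for polynomials $f$ of degree below $D$.

Let $T=2\log(4/\tau)$. Both exponentials have norm at most $e^{-t/2}$, so the times $t>T$ contribute at most $\tau\|x\|/2$ to (5).

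For $t\le T$, it suffices to approximate $e^{At}$ and $e^{Ht}$ within $2e^{-2T}$ by one polynomial of degree below $D$. These times then contribute at most $4\sqrt T e^{-2T}\|x\|\le\tau\|x\|/2$. The Taylor polynomial achieves this when $D\ge6\kappa T$.

In the symmetric case, write the eigenvalues as $\kappa(\cos\theta-1)$. We have $e^{\kappa t(\cos\theta-1)}=\mathbb E\cos(S\theta)$, where $S$ is a unit rate simple random walk at time $\kappa t$. The terms with $|S|<D$ form a polynomial in $\cos\theta$ of degree below $D$. Its error is at most

$$\Pr\{|S|\ge D\}\le2\exp\big(\kappa t(\cosh\kappa^{-1/2}-1)-D/\sqrt\kappa\big)\le2e^{T-D/\sqrt\kappa}.$$

Thus $D\ge3\sqrt\kappa\,T$ suffices. ∎

Under (3), both $\int_0^\infty e^{A^Tt}e^{At}dt$ and $\int_0^\infty e^{At}e^{A^Tt}dt$ are at most $I$. Hence we may take $\Lambda=1$, and $\|\zeta_{>M}\|^2\le\rho^M/(1-\rho)$.

Apply Theorem 1 with $\varepsilon/3$ in place of $\varepsilon$, and with

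$$M\asymp\log(2/\delta),\qquad k\asymp rM^2/\varepsilon^2,\qquad \tau\asymp\delta/(\sqrt rM^2).$$

Choose the constants so that $\eta\le(\varepsilon e_r+\delta)/3$. Lemma 2 bounds the cost of each of the $2kM$ solves, and (15) with $\gamma=1$ bounds the final error. This proves the next theorem.

**Theorem 2.** *Let $\zeta\in\mathcal C(\kappa)$, $r\ge1$ and $\varepsilon,\delta\in(0,1]$. Algorithm 1 can be run with*

$$\mathcal O\big(r\kappa\,\varepsilon^{-2}\log^4(2r/\delta)\big)$$

*products with each of $A$, $N_i$ and their transposes, and the order of $\widetilde\zeta$ obeys the same bound. For $\zeta\in\mathcal S(\kappa)$, replace $\kappa$ by $\sqrt\kappa$.*

*With probability at least $0.9$, Corollary 1 holds with $\eta\le\varepsilon e_r+\delta$, and every $g\in\mathcal M_r$ with $\|\widetilde\zeta-g\|\le e_r(\widetilde\zeta)+\delta/3$ satisfies*

$$\|\zeta-g\|\le(1+\varepsilon)e_r(\zeta)+\delta.$$

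Such a $g$ exists, and choosing it requires no further access to $\zeta$. Finding it is a nonconvex problem whose size is independent of $n$. We do not claim that BIRKA solves this problem globally, or that it can be solved in polynomial time.

## 5. Lower Bounds

In this section a method is given $B$ and $C$. It may choose its matrix–vector products adaptively, do unlimited other computation, and return a model of any order. The letters $k,d,R,G,X,Z,J$ are reused with new meanings.

For a linear system with $m=p=1$, one application of Lemma 2 gives a surrogate within $\delta$ of $\zeta$, whatever $r$ is. The factor $r$ below is therefore caused by the bilinear term.

### 5.1. A Tree Model

We first embed a linear system with $K=2^a$ inputs and outputs, where $a\ge1$, in a bilinear system with $m=p=1$.

A *node* is the linear system with state matrix $\operatorname{diag}(-1,-2)$ and input vector $(1,1)^T$. Its two outputs are fixed so that their impulse responses are orthonormal in $L^2(0,\infty)$.

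Arrange $K-1$ nodes in a binary tree with $a$ levels. Let $B$ feed the root, and let $N=N_1$ feed the two outputs of each node to its two children. The responses at the $K$ final outputs are orthonormal functions $\phi_\alpha(t_1,\dots,t_a)$.

Let $N$ pass these outputs into a linear *core* $(A_0,B_0,C_0)$. Let it pass the core's outputs into a transposed copy of the tree, whose root is read by $C$. Finally, scale $B$ and $C$ by $1/\sqrt2$, and scale $N$ by a constant $\vartheta\in(0,1)$.

The only nonzero kernel of the resulting system is

$$h_{2a+1}=\mu\sum_{\alpha,\beta}\phi_\beta(t_{2a+1},\dots,t_{a+2})\,G_{\beta\alpha}(t_{a+1})\,\phi_\alpha(t_1,\dots,t_a), \tag{16}$$

where $G(t)=C_0e^{A_0t}B_0$ and $\mu=\vartheta^{2a}/2$. Denote this system by $\zeta[G]$. It has three properties.

- The map $G\mapsto\zeta[G]/\mu$ extends to a linear isometry from $L^2(0,\infty;\mathbb R^{K\times K})$ into $\mathcal H$.
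- A stable core of order $n_0$ gives a stable system of order $n_0+4(K-1)$.
- Since $N$ only links consecutive levels, we can fix $\vartheta=\vartheta(\rho)$ so that $\|N\|^2\le\rho$ whenever $\|B_0\|,\|C_0\|\le1$. Then $\mu\ge K^{-c}$ for a constant $c=c(\rho)$.

We also allow complex cores, identifying $\mathbb C$ with $\mathbb R^2$. This doubles dimensions and multiplies Frobenius norms by $\sqrt2$.

### 5.2. A Random Unitary Model

Let $L\ge1$, let $k$ be a power of two, and put $d=\lceil20k^2L\rceil$. Let $Q$ be a Haar unitary matrix of size $d$. Let $X=[X_1,X_2]$ consist of the first $2k$ columns of $I_d$, split into equal halves. For $z\in[1/4,1)$ with $1-z\asymp1/L$, put

$$R=(I-zQ)^{-1},\qquad \Sigma=R+R^*-I=(1-z^2)R^*R.$$

We use the classical identity $\mathbb E|\operatorname{tr}Q^j|^2=\min(|j|,d)$ for $j\ne0$ [22]. By invariance under conjugation,

$$\mathbb E|(Q^j)_{11}|^2=\frac{d+\min(|j|,d)}{d(d+1)}.$$

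The columns of $Q^j$ are unit vectors, so every entry has mean square $\asymp1/d$. Different powers are uncorrelated, because $e^{\mathrm i\theta}Q$ has the same law as $Q$. Thus, for $f(e^{\mathrm i\theta})=\sum_jf_je^{\mathrm ij\theta}$,

$$\mathbb E\|X_1^*f(Q)X_2\|_F^2\asymp\frac{k^2}{d}\sum_{j\ne0}|f_j|^2. \tag{17}$$

In the same way,

$$\mathbb E\|X^*\Sigma X\|^2\le2+2\,\mathbb E\|X^*(\Sigma-I)X\|_F^2\lesssim1+k^2L/d\lesssim1. \tag{18}$$

By (17), the block $X_1^*RX_2$ has variance $\asymp k^2L/d$. The next lemma shows that each product reveals only $\mathcal O(k/d)$ of this variance.

**Lemma 3.** *Let $\mathcal F_q$ be the information held by a method, including its random choices, after $q\le kL$ adaptive products with $Q$ or $Q^*$. Then*

$$\mathbb E\big\|\mathbb E[X^*(R-I)X\mid\mathcal F_q]\big\|_F^2\lesssim qk/d.$$

*Proof.* After $t$ products, $Q$ is known on a subspace $\mathcal D$, with image $\mathcal R=Q\mathcal D$. We may assume that the next product is either $Qv$ with a unit vector $v\perp\mathcal D$, or $Q^*w$ with a unit vector $w\perp\mathcal R$.

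Put $Q_t=Q\Pi_{\mathcal D}$. By induction and the invariance of Haar measure, $Q-Q_t$ is, given $\mathcal F_t$, a Haar unitary map from $\mathcal D^\perp$ to $\mathcal R^\perp$. Averaging over its phase gives $\mathbb E[Q^j\mid\mathcal F_t]=Q_t^j$ for $j\ge0$. Hence

$$R_t:=(I-zQ_t)^{-1}=\mathbb E[R\mid\mathcal F_t]$$

is a martingale with $R_0=I$.

From $zQ_tR_t=zR_tQ_t=R_t-I$ we obtain

$$R_t^*(I-z^2\Pi_{\mathcal D})R_t=R_t(I-z^2\Pi_{\mathcal R})R_t^*=R_t+R_t^*-I.$$

Put $\pi_t=\|X^*(R_t+R_t^*-I)X\|$. Jensen's inequality and (18) give $\mathbb E\pi_t^2\lesssim1$. The last display, together with $\Pi_{\mathcal R^\perp}R_t=\Pi_{\mathcal R^\perp}$, implies

$$\|\Pi_{\mathcal D^\perp}R_tX\|^2\le\pi_t,\qquad \|X^*R_t\Pi_{\mathcal R^\perp}\|^2\le\pi_t,\qquad \|\Pi_{\mathcal D^\perp}R_t\Pi_{\mathcal R^\perp}\|\le1. \tag{19}$$

The next product gives $Q_{t+1}=Q_t+wv^*$. By the Sherman–Morrison formula,

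$$X^*(R_{t+1}-R_t)X=\frac{z\,(X^*R_tw)(v^*R_tX)}{1-z\,v^*R_tw}.$$

Suppose the product is $w=Qv$; the other case is symmetric. Given $\mathcal F_t$, the vector $v$ is fixed and $w$ is uniform on the unit sphere of $\mathcal R^\perp$. That space has dimension $d'\ge d/2\ge10$. By (19),

$$\|v^*R_tX\|^2\le\pi_t,\qquad \mathbb E\big[\|X^*R_tw\|^4\mid\mathcal F_t\big]\lesssim(k\pi_t/d)^2,\qquad |v^*R_tw|\le|w_1|,$$

where $w_1$ is a coordinate of $w$ in a suitable orthonormal basis.

Since $|w_1|^2$ has the $\mathrm{Beta}(1,d'-1)$ law,

$$\mathbb E(1-|w_1|)^{-4}\le16\,\frac{d'-1}{d'-5}\lesssim1.$$

By the Cauchy–Schwarz inequality, the increment has conditional mean square norm $\lesssim k\pi_t^2/d$. Martingale increments are orthogonal, so summing over $t<q$ proves the lemma. ∎

We now define the cores, with $K=2k$ and $\kappa\ge5$.

*Symmetric case.* Take $L=\sqrt{\kappa/5}$ and

$$A_0=-I-L^2(2I-Q-Q^*),\qquad B_0=X_2,\qquad C_0=X_1^*.$$

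The transfer function is $X_1^*f_s(Q)X_2$, where $f_s=1/(s+\lambda)$ and $\lambda=1+L^2|1-e^{\mathrm i\theta}|^2$.

*General case.* Take $L=\kappa/5$ and

$$A_0=\begin{bmatrix}-I&0\\I&-I-L(I-Q)\end{bmatrix},\qquad B_0=\begin{bmatrix}X_2\\0\end{bmatrix},\qquad C_0=[0,\ X_1^*].$$

Now $f_s=1/((s+1)(s+\lambda))$ and $\lambda=1+L(1-e^{\mathrm i\theta})$.

For every $Q$, the system $\zeta[G]$ lies in $\mathcal S(\kappa)$ or $\mathcal C(\kappa)$, respectively. Only $A$ depends on $Q$. A product with $A$ or $A^T$ can be simulated by at most two products with $Q$ or $Q^*$. Put $\sigma=k/\sqrt{dL}\asymp1/L$.

*First*, we show that these systems can be reduced well. Project $f_s$ in $H_2$ onto the span of $(s+1)^{-1},\dots,(s+1)^{-J}$. With $b=(\lambda-1)/(\lambda+1)$, the Laguerre expansion of $1/(s+\lambda)$ gives the squared errors

$$\frac{|b|^{2J}}{2\lambda}\qquad\text{and}\qquad\frac{|b|^{2J-2}}{2\operatorname{Re}\lambda\,|\lambda+1|^2}$$

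in the two cases. The second formula uses partial fractions.

Write $y=L\theta$ with $|\theta|\le\pi$. Both denominators are $\gtrsim1+y^2$. Also, in both cases,

$$1-|b|^2=\frac{4\operatorname{Re}\lambda}{|\lambda+1|^2}\gtrsim\frac1{1+y^2}.$$

The squared error is therefore $\lesssim1/(J+y^2)$, and its average over $\theta$ is $\lesssim1/(L\sqrt J)$. The projected core has complex order at most $Jk$. Applying (17) at each time, and then (16), gives

$$\mathbb E\,e_r(\zeta[G])\lesssim\mu\sigma J^{-1/4}\qquad\text{if }(2J+8)k\le r. \tag{20}$$

*Second*, we identify a quantity that is hard to learn. Let $Z$ be the core's transfer function at $s=1$. In the symmetric case,

$$Z=\frac{z}{L^2(1-z^2)}\,X_1^*(R+R^*)X_2,\qquad\text{where }(1-z)^2=\frac{2z}{L^2}.$$

In the general case,

$$Z=\frac{X_1^*RX_2}{2(L+2)},\qquad\text{where }z=\frac L{L+2}.$$

In both cases $z\ge1/4$, $1-z\asymp1/L$, and the scalar factor is $\asymp1/L$. By (17) and Lemma 3,

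$$\mathbb E\|Z\|_F^2\asymp\sigma^2,\qquad \mathbb E\big\|\mathbb E[Z\mid\mathcal F_q]\big\|_F\lesssim\sigma\sqrt{q/(kL)}. \tag{21}$$

The law of the second column of $R$ is invariant under the unitary maps that fix the second coordinate vector. Its squared norm is $\Sigma_{22}/(1-z^2)$. Hence (18) gives $\mathbb E|R_{12}|^4\lesssim L^2/d^2$. All off-diagonal entries have this law, so $\mathbb E\|Z\|_F^4\lesssim\sigma^4$. By Hölder's inequality and (21),

$$\mathbb E\|Z\|_F\gtrsim\sigma. \tag{22}$$

**Theorem 3.** *There are positive constants $c_3,c_4$, depending only on $\rho$, with the following property. Let $\gamma\ge1$, $r\ge c_4\gamma^4$, $\kappa\ge5$ and $0\le\delta\le(r\kappa)^{-c_4}$.*

*Suppose that a randomized method returns $g$ with $\|\zeta-g\|\le\gamma e_r+\delta$, with probability at least $2/3$, for every $\zeta\in\mathcal C(\kappa)$ with $m=p=1$. Then in the worst case it uses at least $c_3\gamma^{-4}r\kappa$ products with $A$ and $A^T$. With $\mathcal S(\kappa)$ in place of $\mathcal C(\kappa)$, it uses at least $c_3\gamma^{-4}r\sqrt\kappa$.*

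*Proof.* Fix a small constant $p_0>0$. Run the method $\mathcal O(\log(1/p_0))$ times. Select an output that centres a smallest ball containing more than half of the outputs. With probability at least $1-p_0$, most runs succeed, and the selected $g$ then has error at most $3(\gamma e_r+\delta)$.

Apply this procedure to the random system $\zeta[G]$, and let $q$ be its budget of products with $Q$ and $Q^*$. We show that $q\gtrsim kL$, so we may assume $q\le kL$.

Project $g$ onto the systems of the form (16), and evaluate the Laplace transform of the resulting core at $1$. This gives an estimate $\widehat Z$ with $\|\widehat Z-Z\|_F\le\|\zeta-g\|/\mu$. Put $U=\widehat Z/\|\widehat Z\|_F$, with $U=0$ if $\widehat Z=0$.

On success, $\operatorname{Re}\langle U,Z\rangle_F\ge\|Z\|_F-6(\gamma e_r+\delta)/\mu$. On failure, it is at least $-\|Z\|_F$. By (20)–(22), there are constants $c,c'>0$ with

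$$\mathbb E\operatorname{Re}\langle U,Z\rangle_F\ge\sigma\big(c-c'\gamma J^{-1/4}-c'\sqrt{p_0}\big)-6\delta/\mu.$$

Choose $p_0$ and $J\asymp\gamma^4$ so that the bracket is at least $c/2$. Let $k$ be the largest power of two with $(2J+8)k\le r$. For $c_4$ large enough, this $k$ exists and $6\delta/\mu\le c\sigma/4$.

On the other hand, $U$ is determined by $\mathcal F_q$. By (21), the same expectation is therefore $\lesssim\sigma\sqrt{q/(kL)}$. Thus $q\gtrsim kL\asymp\gamma^{-4}rL$, which gives both bounds. ∎

### 5.3. A Hidden Entry Model

Finally, we show that randomization cannot be removed from Theorem 2. The argument resembles the null space obstruction to deterministic $\ell^2$ guarantees in compressed sensing [23].

Use the core $A_0=-I_K$, $B_0=F$, $C_0=I_K$, with $\|F\|\le1$. The system $\zeta[e^{-t}F]$ lies in $\mathcal S(2)$ and has order $n=5K-4$. The matrix $F$ occurs only in $N$, and a product with $N$ or $N^T$ makes one product with $F$ or $F^T$.

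Run a deterministic method with a budget of $q$ products on $F=0$. Let $\mathcal X$ and $\mathcal Y$ be the spans of the vectors that it multiplies by $F$ and by $F^T$. By averaging, there are coordinate vectors $v,w\in\mathbb R^K$ with

$$\|\Pi_{\mathcal X}v\|^2\le q/K,\qquad \|\Pi_{\mathcal Y}w\|^2\le q/K.$$

Put $F=\Pi_{\mathcal Y^\perp}wv^T\Pi_{\mathcal X^\perp}$ and $x=2\sqrt{q/K}$. Then $\|F-wv^T\|_F\le x$.

The method receives the same answers for $F$, $-F$ and $0$, so it returns the same model. For one of the two signs, its error is at least $\mu'\|F\|_F\ge\mu'(1-x)$, where $\mu'=\mu/\sqrt2$.

The systems $\zeta[\pm e^{-t}wv^T]$ use one path in each tree and one state of the core. They can be realized with order $r=4a+1$. Hence $e_r\le\mu'x$ for both signs.

If $\delta\le\mu'/2$, an error of at most $\gamma e_r+\delta$ forces $1-x\le\gamma x+1/2$. This gives $q\ge K/(64\gamma^2)$, and proves our last theorem.

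**Theorem 4.** *There is a constant $c_5=c_5(\rho)$ with the following property. Let $a\ge1$ be an integer, $n=5\cdot2^a-4$, $r=4a+1$, $\gamma\ge1$ and $0\le\delta\le n^{-c_5}$. Suppose that a deterministic method attains error at most $\gamma e_r+\delta$ on all systems of order $n$ in $\mathcal S(2)$ with $m=p=1$. Then in the worst case it uses at least $n/(320\gamma^2)$ products with $N$ and $N^T$.*

For these parameters, with $\gamma=2$ and $\delta=n^{-c_5}$, Theorem 2 uses only $\mathcal O(\log^5n)$ products.

## 6. Conclusions

Two sweeps of inexact solves replace a large stable bilinear system by a surrogate that preserves the whole order $r$ approximation problem, up to the error $\eta$ in (14). BIRKA can then run on the surrogate, with one backward error bound for all stable iterates.

For the classes (3) and polynomially small $\delta$, a constant-factor reduced model costs $r\kappa$ matrix–vector products, or $r\sqrt\kappa$ for symmetric $A$, up to logarithmic factors. Within this model of access, no recycling or block strategy can remove the factor $r$ in the worst case.

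The lower bounds do not cover methods that read matrix entries, such as sparse LU or incomplete LU preconditioning. Theorem 1 does apply to such solvers whenever they meet (5).

The number of solves grows like $M^3$, which matters when the Volterra series converges slowly. The optimal dependence on $M$ and $\varepsilon$ remains open. The constants have not been optimized, and neither rounding errors nor practical performance are studied here.

## References

[1] R. Choudhary, K. Ahuja, Stability analysis of bilinear iterative rational Krylov algorithm, Linear Algebra Appl. 538 (2018); arXiv:1603.06254.

[2] R. Choudhary, K. Ahuja, Inexact linear solves in model reduction of bilinear dynamical systems, arXiv:1903.01143.

[3] P. Benner, T. Breiten, Interpolation-based $\mathcal H_2$-model reduction of bilinear control systems, SIAM J. Matrix Anal. Appl. 33 (2012).

[4] G. Flagg, S. Gugercin, Multipoint Volterra series interpolation and $\mathcal H_2$ optimal model reduction of bilinear systems, SIAM J. Matrix Anal. Appl. 36 (2015).

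[5] L. Zhang, J. Lam, On $H_2$ model reduction of bilinear systems, Automatica 38 (2002).

[6] P. Benner, T. Damm, Lyapunov equations, energy functionals, and model order reduction of bilinear and stochastic systems, SIAM J. Control Optim. 49 (2011).

[7] C. Beattie, S. Gugercin, S. Wyatt, Inexact solves in interpolatory model reduction, Linear Algebra Appl. 436 (2012).

[8] K. Ahuja, E. de Sturler, S. Gugercin, E. R. Chang, Recycling BiCG with an application to model reduction, SIAM J. Sci. Comput. 34 (2012).

[9] A. Castagnotto, B. Lohmann, A new framework for $H_2$-optimal model reduction, Math. Comput. Model. Dyn. Syst. 24 (2018).

[10] B. Huber, R. Schneider, S. Wolf, A randomized tensor train singular value decomposition, in: Compressed Sensing and its Applications, Birkhäuser, 2017.

[11] H. Al Daas et al., Randomized algorithms for rounding in the tensor-train format, SIAM J. Sci. Comput. 45 (2023).

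[12] A. V. Mahankali, D. P. Woodruff, Z. Zhang, Near-linear time and fixed-parameter tractable algorithms for tensor decompositions, arXiv:2207.07417.

[13] P. Cazeaux, M.-S. Dupuy, R. Figueroa Justiniano, Linear-scaling tensor train sketching, arXiv:2603.11009.

[14] M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu, Dimensionality reduction for $k$-means clustering and low rank approximation, STOC 2015.

[15] M. B. Cohen, J. Nelson, D. P. Woodruff, Optimal approximate matrix product in terms of stable rank, ICALP 2016.

[16] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, COLT 2020.

[17] M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[18] M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC 2018.

[19] P. Mlinarić, C. A. Beattie, Z. Drmač, S. Gugercin, IRKA is a Riemannian gradient descent method, arXiv:2311.02031.

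[20] M. Hochbruck, C. Lubich, On Krylov subspace approximations to the matrix exponential operator, SIAM J. Numer. Anal. 34 (1997).

[21] S. Sachdeva, N. K. Vishnoi, Faster algorithms via approximation theory, Found. Trends Theor. Comput. Sci. 9 (2014).

[22] P. Diaconis, S. N. Evans, Linear functionals of eigenvalues of random matrices, Trans. Amer. Math. Soc. 353 (2001).

[23] A. Cohen, W. Dahmen, R. DeVore, Compressed sensing and best $k$-term approximation, J. Amer. Math. Soc. 22 (2009).
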